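# HOW MUCH DOES VARIANCE REDUCTION HURT NOISY ZEROTH-ORDER HARD-THRESHOLDING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Variance reduction has been reported to degrade zeroth-order hard-thresholding when function values are noisy. The evidence consists of experiments and comparisons of upper bounds, so the size of the effect is unknown. We compute it in the small-step limit with independent bounded noise. Each standard algorithm converges to a Langevin diffusion on the $k$-sparse vectors, and its iterates equidistribute according to a Gibbs measure on that set. This needs no convexity, no relaxed sparsity and only one random direction. Variance reduction changes only the temperature, by an explicit factor $\theta$. With $n$ components and epochs of length $m$, the factor is $2+m/n$ for SVRG, $2-1/n$ for SAGA, below $7/6$ for reshuffled SAGA, and $1$ for cyclic SAGA. The tolerable noise falls by $\sqrt\theta$, and in dimension $d$ the loss can grow by a factor arbitrarily close to $2\theta\log d$. The three SAGA variants have the same noise variance per step. Their penalty comes from refreshing stored gradients at irregular times, and a cyclic order removes it.

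## 1 INTRODUCTION

Sparse black-box learning seeks a solution of

$$\min_{x\in\mathbb R^d}\ \mathcal F(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{s.t. }\|x\|_0\le k \tag{1}$$

from values of the $f_i$ alone. With gradients available, the usual method alternates a gradient step with hard-thresholding (Jain et al., 2014). The SZOHT algorithm of de Vazelhes et al. (2022) substitutes finite differences along $q$ random directions. Its guarantee needs $q$ above a threshold and includes a system error. Yuan et al. (2024) weakened the condition on $q$ through variance reduction, and de Vazelhes et al. (2025) removed the system error by letting $q$ grow. These results compare the output with a sparser vector. For exact gradient steps, that relaxation is necessary in the worst case (Liu & Barber, 2020).

Anonymous (n.d.) added noise of size $\Delta$ to the function values and a weight $\alpha$ to the control variate. Their sufficient conditions on $\Delta$ tighten as $\alpha$ grows, and their variance-reduced algorithms do worse in experiments. They attribute this to the extra noise carried by historical gradients. A weaker upper bound does not establish a worse algorithm, however. We ask: *what is the law of the iterates, and exactly how does variance reduction change it?*

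The closest answers concern simpler domains. Without constraints, noisy zeroth-order SGD approximately samples a Gibbs measure whose temperature is set by the observation noise (*SDE Approximation*, 2026). Bubeck et al. (2018) analyze Langevin steps projected onto a convex body. Gorbunov et al. (2020) give upper bounds for SAGA with noisy gradients. Bercu et al. (2024) prove a central limit theorem for weighted SAGA with exact gradients, and Kühn & Rosenow (2023) study the anticorrelated noise of epoch-based SGD.

The feasible set of (1) is a union of orthants glued along faces, and hard-thresholding is discontinuous where the support changes. Brownian motion on such complexes was studied by Brin & Kifer (2001) and Nye (2015), whose random walk chooses an adjacent cell uniformly by definition. For Markov chains on rays, Pavlyukevich & Pilipenko (2024) show that the limiting branching probabilities depend on the details of the walk near the junction. In our problem, branching is decided by a top-$k$ comparison under drift and time-correlated noise, so its law has to be derived.

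Our contributions are the following:

- We identify the limiting trajectories and long-run law of SZOHT. This gives two-sided bounds on its loss against the global optimum at the same sparsity $k$, for every $q\ge1$.
- We do the same for the variance-reduced algorithms and compute their temperatures. One of them has no penalty.
- We locate the noise threshold for support recovery, and show that the worst-case price of variance reduction is of order $\log d$.

## 2 PRELIMINARIES

### 2.1 Zeroth-order estimator

A *call* for $f_i$ at $x$ returns

$$\frac d{q\mu}\sum_{l=1}^q\big[f_i(x+\mu u_l)+\xi_l-f_i(x)-\xi_0\big]u_l. \tag{2}$$

The $u_l$ are independent. Each is uniform on the unit sphere of a uniformly chosen set of $s_2$ coordinates, where $1\le s_2\le d$. Every call uses new directions and new noise variables $\xi_l$.

### 2.2 Hard-thresholding operator

Let $1\le k<d$, $\mathcal X_j=\{x:\|x\|_0\le j\}$ and $\mathcal X=\mathcal X_k$. The operator $\mathcal H_k$ keeps $k$ entries of largest modulus, with any fixed rule for ties. It returns a nearest point of $\mathcal X$, so

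$$\|\mathcal H_k(y)-v\|\le2\|y-v\|\qquad(v\in\mathcal X). \tag{3}$$

Let $dx$ be Lebesgue measure on each $k$-dimensional coordinate subspace. The *Gibbs measure* at temperature $T$ is the probability measure $\pi_T(dx)\propto e^{-\mathcal F(x)/T}dx$ on $\mathcal X$.

### 2.3 Assumptions

**Assumption 1.** The noise variables are i.i.d. with variance $\sigma^2$. Their density is positive on $(-\Delta,\Delta)$ and zero elsewhere.

This covers the uniform noise in the regression experiment of Anonymous (n.d.). It excludes adversarial noise.

**Assumption 2.** Every $\nabla f_i$ is Lipschitz, and $\langle x,\nabla\mathcal F(x)\rangle\ge c_0\|x\|^2-C_0$ on $\mathcal X$ for some $c_0,C_0>0$.

This follows from restricted strong convexity and the gradient form of restricted strong smoothness. Only our explicit bounds on $\pi_T$ use the next assumption.

**Assumption 3.** Whenever $\|y-x\|_0\le s=2k$,

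$$\tfrac{m_s}2\|y-x\|^2\le\mathcal F(y)-\mathcal F(x)-\langle\nabla\mathcal F(x),y-x\rangle\le\tfrac{L_s}2\|y-x\|^2,$$

where $m_s>0$. We put $\kappa=L_s/m_s$.

## 3 SZOHT

### 3.1 Algorithm

Every algorithm below has the form $x_{t+1}=\mathcal H_k(x_t-\eta g_t)$. We write $v_t$ for a call for $f_{i_t}$ at $x_t$. Unless stated otherwise, the $i_t$ are independent and uniform. SZOHT takes $g_t=v_t$.

### 3.2 The estimator at small step sizes

We let $\eta\to0$ with $\mu=\mu_0\sqrt\eta$ and all other parameters fixed. In this scaling, noise and gradient move the iterate on the same time scale, and

$$T_0=\frac{\eta d\sigma^2}{q\mu^2}$$

is constant.

**Proposition 1.** *A call equals $\Gamma-Z/\sqrt\eta$, where $\|\Gamma\|\le C(1+\|x\|)$ and $\mathbb E\Gamma=\nabla f_i(x)+O(\sqrt\eta)$. The law of $Z$ does not depend on $\eta$, $i$ or $x$. It has bounded support and covariance $2T_0\,\mathrm{Id}$, and is invariant under signed permutations of the coordinates. Its support contains $ae_j$ whenever $|a|\le a_0:=d\Delta/\mu_0$.*

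### 3.3 Convergence analysis

Let $X^T$ be the following diffusion on $\mathcal X$. On a support $S$ it has generator

$$\mathcal L=\sum_{j\in S}\big(T\partial_j^2-\partial_j\mathcal F\,\partial_j\big).$$

When a coordinate reaches zero, it continues into the $2(d-k+1)$ adjacent orthants with equal weights. Appendix C.5 defines it by a martingale problem.

**Definition 1.** An algorithm *has temperature $T$* if both statements below hold.

(a) If $x_0$ has a bounded, compactly supported density on $\mathcal X$, then $(x_{\lfloor s/\eta\rfloor})_{s\ge0}$ converges in law to $X^T$ as $\eta\to0$.

(b) For every $x_0\in\mathcal X$ and every bounded continuous $\varphi$,

$$\frac1N\sum_{t<N}\varphi(x_t)\to\int\varphi\,d\pi_T\quad\text{in probability as }\eta\to0,\ N\eta\to\infty.$$

**Theorem 1.** *Under Assumptions 1 and 2, SZOHT has temperature $T_0$, for all $q$, $s_2$ and $\Delta>0$.*

Write $\mathcal F^*=\min_{\mathcal X}\mathcal F$ and $\mathcal R(T)=\int\mathcal F\,d\pi_T-\mathcal F^*$.

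**Corollary 1 (Error floor).** *Under Assumption 3,*

$$\frac{kT}{2\kappa}\le\mathcal R(T)\le kT\Big(1+\log\frac{ed}k+\frac12\log\kappa\Big).$$

**Remark 1.** The comparison point is the global solution of (1), and there is no error term involving its gradient. Noise is essential here. With exact gradients and small $\eta$, any point with $k$ nonzero entries that is stationary on its own support is fixed. We do not bound how small $\eta$ or how large $N\eta$ must be. Since (1) is NP-hard (Natarajan, 1995), a general polynomial bound should not be expected.

## 4 VARIANCE REDUCTION ALGORITHMS

Following Anonymous (n.d.), we give the control variate a weight $\alpha\in[0,1]$.

### 4.1 α-VR-SZHT

This algorithm is based on SVRG (Johnson & Zhang, 2013). Each epoch has $m$ steps, and its first iterate is the snapshot $\tilde x$. Let $\bar v$ average one call for each component at $\tilde x$. Then $g_t=v_t-\alpha(\tilde v_t-\bar v)$, where $\tilde v_t$ is a new call for $f_{i_t}$ at $\tilde x$.

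**Theorem 2.** *Under Assumptions 1 and 2, α-VR-SZHT has temperature $\theta T_0$, where $\theta=1+\alpha^2(1+m/n)$.*

### 4.2 α-pM-SZHT and α-SAGA

These algorithms keep a table $\hat a_1,\dots,\hat a_n$, initialized by calls at $x_0$, and use

$$g_t=v_t-\alpha\Big(\hat a_{i_t}-\frac1n\sum_i\hat a_i\Big).$$

After the step, α-pM-SZHT overwrites the entries in a random set $J_t$ by new calls at $x_t$. The sets are i.i.d. and independent of the indices, with $\mathbb P(i\in J_t)=p/n>0$.

The α-SAGA algorithm, based on Defazio et al. (2014), instead sets $\hat a_{i_t}=v_t$. For it we also consider the cyclic order and a new random permutation in each pass.

**Theorem 3.** *Under Assumptions 1 and 2, these algorithms have temperature $\theta T_0$, with $\theta$ as follows.*

| Algorithm | $\theta$ |
|---|---|
| α-pM-SZHT, any $p$ | $1+\alpha^2(1-1/n)$ |
| α-SAGA, independent indices | $1+\alpha^2(1-1/n)$ |
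| α-SAGA, reshuffled | $1+\alpha^2(1-1/n^2)/6$ |
| α-SAGA, cyclic | $1$ |

**Remark 2.** In all four rows, the noise in $g_t$ has $1+\alpha^2(1-1/n)$ times the variance it has in SZOHT. Per-step variance therefore does not determine the harm. For α-SAGA the proof gives

$$\theta=1+\alpha^2\operatorname{Var}(\tau)/n^2,$$

where $\tau$ is the time between consecutive uses of an index. A stored error is added with weight $\alpha/n$ for $\tau$ steps and subtracted once with weight $\alpha$. These contributions cancel when $\tau=n$.

### 4.3 The price of variance reduction

For uniform noise, $\sigma^2=\Delta^2/3$. An algorithm with factor $\theta$ at noise level $\Delta$ thus has the same limiting trajectories and long-run law as SZOHT at level $\sqrt\theta\Delta$. No noise level causes divergence in this regime, but there is a threshold for finding the support. Limits in $d$ are always taken after the limit in $\eta$.

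**Corollary 2 (Tolerable noise).** *Under Assumption 3, let $\nabla\mathcal F(x^*)=0$, where $x^*$ has support $S^*$ of size $k$. Put $b=\min_{j\in S^*}|x_j^*|$. Then*

$$\kappa^{-k/2}(d-k)e^{-L_sb^2/(2T)}\le\frac{\pi_T(\operatorname{supp}x\ne S^*)}{\pi_T(\operatorname{supp}x=S^*)}\le\kappa^{k/2}\Big[\exp\big(kd\,e^{-m_sb^2/(2T)}\big)-1\Big].$$

*For uniform noise and $T=\theta T_0$, set*

$$\Delta_c^2=\frac{3q\mu^2m_sb^2}{2\theta\eta d\log d}.$$

*Fix $k,b,m_s,L_s$ and $\varepsilon>0$, and let $d\to\infty$. The long-run fraction of iterates with support $S^*$ tends to $1$ if $\Delta\le(1-\varepsilon)\Delta_c$. It tends to $0$ if $\Delta\ge(1+\varepsilon)\sqrt\kappa\,\Delta_c$.*

**Corollary 3 (Loss).** *If $\theta>1$, then $\mathcal R(\theta T_0)>\mathcal R(T_0)$ on every instance satisfying Assumption 2. Under Assumption 3,*

$$\frac{\mathcal R(\theta T_0)}{\mathcal R(T_0)}\le2\kappa\theta\Big(1+\log\frac{ed}k+\frac12\log\kappa\Big).$$

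## 5 AN EXACTLY SOLVABLE EXAMPLE

For $\kappa=1$, the last bound is sharp, including its leading constant.

**Proposition 2.** *Let $\mathcal F(x)=\frac12\|x-x^*\|^2$, where $x^*$ has $k$ nonzero entries, each of modulus $b$. Fix $k$, $b$ and $1<\beta<\theta$, and set $T_0=b^2/(2\beta\log d)$. As $d\to\infty$,*

$$\frac{\mathcal R(\theta T_0)}{\mathcal R(T_0)}=(2\beta+o(1))\log d.$$

*With probability tending to one, the support equals $S^*$ under $\pi_{T_0}$ and is disjoint from $S^*$ under $\pi_{\theta T_0}$.*

If the support were held at $S^*$, the ratio would be $\theta$. The logarithm is caused by hard-thresholding: above the threshold, the many wrong supports together outweigh the right one.

## 6 CONCLUSION

In the small-step limit where oracle noise dominates sampling variance, zeroth-order hard-thresholding is a Langevin diffusion on the sparse vectors. Variance reduction is equivalent to multiplying the noise by $\sqrt\theta$, which can cost a factor of order $\log d$ in the loss. Cyclic SAGA uses historical gradients at no such cost. Rates of convergence in $\eta$ and noise whose law depends on the query remain open.

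## REFERENCES

Anonymous. Why variance reduction hurts noisy zeroth-order hard-thresholding? ICLR submission, n.d.

B. Bercu, L. Fredes, E. Gbaguidi. On the SAGA algorithm with decreasing step. arXiv:2410.03760, 2024.

V. Bogachev, N. Krylov, M. Röckner. On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions. *Comm. PDE*, 2001.

M. Brin, Y. Kifer. Brownian motion, harmonic functions and hyperbolicity for Euclidean complexes. *Math. Z.*, 2001.

S. Bubeck, R. Eldan, J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.*, 2018.

W. de Vazelhes, H. Zhang, H. Wu, X.-T. Yuan, B. Gu. Zeroth-order hard-thresholding: gradient error vs. expansivity. *NeurIPS*, 2022.

W. de Vazelhes, X.-T. Yuan, B. Gu. Optimization over sparse support-preserving sets: two-step projection with global optimality guarantees. arXiv:2506.08558, 2025.

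A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

E. Gorbunov, F. Hanzely, P. Richtárik. A unified theory of SGD: variance reduction, sampling, quantization and coordinate descent. *AISTATS*, 2020.

M. Gordin. The central limit theorem for stationary processes. *Soviet Math. Dokl.*, 1969.

P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

M. Kühn, B. Rosenow. Correlated noise in epoch-based stochastic gradient descent: implications for weight variances. Preprint, 2023.

H. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

H. Liu, R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference*, 2020.

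B. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.

T. Nye. Convergence of random walks to Brownian motion on cubical complexes. arXiv:1508.02906, 2015.

I. Pavlyukevich, A. Pilipenko. Walsh's Brownian motion and Donsker scaling limits of perturbed random walks. arXiv:2310.10809, 2024.

*SDE Approximation of Zeroth-Order Stochastic Gradient Descent: Finite-Time Error Bound and Long-Time Agreement*. arXiv:2612.19924, 2026.

D. Stroock, S. Varadhan. Diffusion processes with boundary conditions. *Comm. Pure Appl. Math.*, 1971.

X. Yuan, W. de Vazelhes, B. Gu, H. Xiong. New insight of variance reduce in zero-order hard-thresholding: mitigating gradient error and expansivity contradictions. *ICLR*, 2024.

## A NOTATIONS AND DEFINITIONS

We prove Theorems 1–3 together, with $T=\theta T_0$ and $\pi=\pi_T$. We borrow the martingale decomposition of Gordin (1969), perturbed test functions (Kushner, 1984), and the one-sided treatment of boundary conditions of Stroock & Varadhan (1971). The step specific to hard-thresholding is Lemma 5.

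- $\mathbb E_t$ conditions on everything before step $t$.
- A *round* consists of $r$ steps starting at a multiple of $r$. Here $r=1$ for SZOHT, $r=m$ for α-VR-SZHT, and $r=n$ otherwise.
- The *schedule* is the sequence of indices $i_t$ and sets $J_t$. *Stored calls* are the table entries or the calls forming $\bar v$.
- $B_t$ is one plus the largest norm among $x_t$ and the points of the stored calls.
- $z_t=x_t/\sqrt\eta$, and $z^{(k)}$ is the $k$-th largest modulus of an entry of $z$.
- $\Lambda=1+N\eta$.

We allow a run to begin in any state at the start of a round with $B_0\le\bar B$. Constants may depend on $\bar B$ and on fixed parameters, but never on $\eta$ or $N$. Dependence on a window length $\ell$ is displayed as $C_\ell$. A term is $o(\Lambda)$ if its ratio to $\Lambda$ tends to zero with $\eta$, uniformly in $N$ and the initial state.

By Proposition 1,

$$z_{t+1}=\mathcal H_k(z_t+\widetilde W_t),\qquad\widetilde W_t=W_t-\sqrt\eta\,G_t.$$

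Here $W_t$ and $G_t$ combine the $Z$'s and the $\Gamma$'s as $g_t$ combines the calls. The coefficients depend only on the schedule, and their moduli sum to at most $3$. Thus $W_t$ is bounded and $\|G_t\|\le CB_t$. By (3),

$$\|x_{t+1}-x_t\|\le C(\sqrt\eta+\eta B_t),\qquad B_{t+1}\le(1+C\sqrt\eta)B_t. \tag{4}$$

## B PROPERTIES OF THE ESTIMATORS

### B.1 Proof of Proposition 1

Let $\Gamma$ be (2) without noise, and put $Z=-\frac d{q\mu_0}\sum_l(\xi_l-\xi_0)u_l$. The claims about $\Gamma$ follow from Taylor's formula and $\mathbb Eu_lu_l^\top=\mathrm{Id}/d$. The symmetry of $Z$ is inherited from the directions. Cross terms in its covariance vanish, leaving $2d\sigma^2\mathrm{Id}/(q\mu_0^2)$. For the support, take $u_l=e_j$, $\xi_0=0$ and $\xi_l=-a\mu_0/d$. ∎

### B.2 Computing the temperature

**Lemma 1.** *The following hold.*

(a) *There are uniformly bounded vectors $U_t$, known at time $t$, such that $M_t=W_t+U_{t+1}-U_t$ satisfies $\mathbb E_tM_t=0$.*

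(b) $\big\|\mathbb E_t\sum_{s=t}^{t+\ell-1}G_s-\ell\nabla\mathcal F(x_t)\big\|\le(C+C_\ell\sqrt\eta)B_t$.

(c) *$\ell^{-1}\mathbb E_t\sum_{s=t}^{t+\ell-1}M_sM_s^\top\to2T\,\mathrm{Id}$ as $\ell\to\infty$, uniformly in the past.*

*Proof.* For SZOHT and for tables with independent indices, $\mathbb E_sW_s=0$ and $\mathbb E_sG_s=\nabla\mathcal F(x_s)+O(\sqrt\eta)$. This gives (a) with $U_t=0$, and (b) follows from (4).

In the other cases, steps $s\ge t+2r$ use only calls made at iterates of time $t$ or later. Hence $\mathbb E_tW_s=0$ for these $s$, and $U_t=\sum_{s\ge t}\mathbb E_tW_s$ proves (a). For (b), discard $O(r)$ steps at both ends so that only complete rounds of such steps remain. Condition on the schedule and replace each $\Gamma$ for $f_i$ by $\nabla f_i(x_t)$, which changes the mean by at most $C_\ell\sqrt\eta B_t$. Then $G_s$ becomes $(1-\alpha)\nabla f_{i_s}(x_t)+\alpha\nabla\mathcal F(x_t)$, whose expected sum over a round is $r\nabla\mathcal F(x_t)$.

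For (c), the $M_s$ are orthogonal and $\sum M_s-\sum W_s$ is bounded. It therefore suffices to find the second moment of $\sum W_s$. Define the *weight* $w$ of a call as the sum of its coefficients over all steps. Storage times have geometric tails, so calls that straddle an end of the window contribute $O(1)$ in $L^2$. New $Z$'s are centered and independent of each other and of the schedule. The limit is thus $2T_0\,\mathrm{Id}$ times the mean of $\sum w^2$ per step, which we now compute.

- For SZOHT it is $1$.
- An epoch of α-VR-SZHT has $m$ weights $1$, $m$ weights $-\alpha$, and $n$ weights $\alpha m/n$. This gives $1+\alpha^2(1+m/n)$.
- In α-pM-SZHT, $v_t$ has weight $1$. A table call for $f_i$ has weight $-\alpha\sum_s(\mathbf 1\{i_s=i\}-1/n)$, summed over an independent lifetime of mean $n/p$. Its mean square is $\alpha^2(1-1/n)/p$, and on average there are $p$ such calls per step.
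- In α-SAGA, $v_t$ has weight $1-\alpha+\alpha\tau/n$, where $\tau$ is the time until $i_t$ recurs. For $t$ uniform in a round, $\mathbb E\tau=n$. With independent indices, $\tau$ is geometric with variance $n(n-1)$. With reshuffling, $\tau-n$ is a difference of two independent uniform positions and has variance $(n^2-1)/6$. In cyclic order, $\tau=n$.

These are the stated values of $\theta$. ∎

### B.3 Stability

**Lemma 2.** *For small $\eta$, $\ \mathbb EB_N^2+\eta\sum_{t<N}\mathbb EB_t^2\le C\Lambda$.*

*Proof.* Given the past, storage times have geometric tails. So for some $\gamma<1$,

$$\mathbb EB_t^2\le C\gamma^tB_0^2+C\sum_{s\le t}\gamma^{t-s}\,\mathbb E(1+\|x_s\|^2). \tag{5}$$

Put $V_t=\|x_t+\sqrt\eta U_t\|^2$. A discarded coordinate $j$ contributes $\eta U_{t+1,j}^2$ to $V_{t+1}$. Therefore

$$V_{t+1}\le\|x_t+\sqrt\eta U_t+\sqrt\eta M_t-\eta G_t\|^2+C\eta.$$

Apply this for $\ell$ steps, using (4), Lemma 1(b) and Assumption 2:

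$$\mathbb E_tV_{t+\ell}-V_t\le-2c_0\ell\eta\|x_t\|^2+C\ell\eta+(C+C_\ell\sqrt\eta)\eta B_t^2.$$

Sum over $t<N$ and use (5). Taking $\ell$ large and then $\eta$ small lets the negative term absorb the terms in $\|x_t\|^2$ that come from $B_t^2$. This gives $\mathbb EV_N+\eta\sum_{t<N}\mathbb E\|x_t\|^2\le C\Lambda$. A second use of (5) finishes the proof. ∎

Call $t$ *tame* if $B_t\le\eta^{-1/3}$. Lemma 2 gives

$$\sum_{t<N}\mathbb E\big[(\sqrt\eta+\eta B_t)\mathbf 1\{t\text{ not tame}\}\big]\le C\eta^{1/6}\Lambda. \tag{6}$$

Fix $K$ with $\|W_t\|,\|U_t\|,\|M_t\|\le K-1$. For any bounded number of steps after a tame time, and for small $\eta$, we have $B_s\le2\eta^{-1/3}$, $\sqrt\eta\|G_s\|\le C\eta^{1/6}$ and $\|\widetilde W_s\|\le K$. At such steps at most $k$ entries of $z_s+\widetilde W_s$ exceed $K$ in modulus, so all of these are kept. In particular, an entry with $|z_{s,j}|>2K$ is kept and retains its sign.

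## C PROOF OF THEOREMS 1–3

### C.1 Steering the iterates

Call a round *standard* if table entry $i$ is overwritten at its $i$-th step, for every $i$. Without a table, every round is standard. A *script* prescribes standard rounds and a value of $Z$ for each call.

A *quiet round* prescribes only zeros. A *kick* $ae_j$, with $|a|\le a_0$, lasts two rounds. It prescribes $ae_j$ for the first $v_t$ and zero for every other call. If the stored $Z$'s vanish before a kick, they vanish after it. In that case the $W_t$ during the kick are multiples of $e_j$, the first equals $ae_j$, and their sum is $ae_j$ because the call has weight one.

A script is *followed within $\delta$* if its rounds are standard and every $Z$ is within $\delta$ of its prescribed value. For scripts of bounded length, this has conditional probability bounded below, by Proposition 1 and compactness.

Suppose this happens with $B_t\le2\eta^{-1/3}$ at the start, and that the stored $Z$'s initially have norm at most $\delta$. For small $\eta$, each $\widetilde W_s$ is then within $4\delta$ of its scripted value. If the scripted path stays $k$-sparse without thresholding, (3) shows that the distance from it satisfies

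$$\mathrm{err}_{s+1}\le2(\mathrm{err}_s+4\delta). \tag{7}$$

**Lemma 3.** *For all $H,\delta>0$ there are $p_1>0$ and a multiple $\ell$ of $r$ with the following property for small $\eta$. Let $B_t\le2\eta^{-1/3}$ and $t'=r\lceil t/r\rceil+r$. Let $j$ and $a\in[-H,H]$ be known at time $t'$, with $|\operatorname{supp}z_{t'}\cup\{j\}|\le k$. Given the past at $t$, with probability at least $p_1$,*

$$\|z_{t'+\ell}-z_{t'}-ae_j\|\le\delta,$$

*and all $Z$'s stored at time $t'+\ell$ have norm at most $\delta$.*

*Proof.* Prescribe a quiet round ending at $t'$, then $\lceil H/a_0\rceil$ equal kicks that sum to $ae_j$. Apply (7) with a small enough tolerance. ∎

### C.2 Time spent near a change of support

Put $Y_t=z_t+U_t$ and $\Psi(y)=(|y|-R')_+$, where $R'\ge2K$. If $\|\widetilde W_s\|\le K$, then

$$\Psi(Y_{s+1,j})=\Psi\big(Y_{s,j}+M_{s,j}-\sqrt\eta\,G_{s,j}\big). \tag{8}$$

Indeed, the two arguments agree if $j$ is kept. Otherwise both have modulus at most $2K$.

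**Lemma 4.** *For each $R$, $\ \eta\sum_{t<N}\mathbb P(z_t^{(k)}\le R)\le C_R\sqrt\eta\,\Lambda$.*

*Proof.* Take $R'=R+(2r+2)K$. For a large constant $C$,

$$D_{s,j}:=\mathbb E_s\Psi(Y_{s+1,j})-\Psi(Y_{s,j})+C\sqrt\eta B_s^2\ge0.$$

At tame times this follows from (8) and Jensen's inequality. At other times it follows from (4), since $\sqrt\eta B_s^2\ge1$. Telescoping and Lemma 2 give $\sum_{s<N+O(1)}\sum_j\mathbb ED_{s,j}\le C\Lambda/\sqrt\eta$.

Let $t$ be tame with $z_t^{(k)}\le R$. At the time $t'$ of Lemma 3, choose $j$ with $|z_{t',j}|=z_{t'}^{(k)}$. This value is at most $R+2rK$, so $\Psi(Y_{t',j})=0$. By Lemma 3, $\Psi(Y_{t'+\ell,j})\ge1$ with probability at least $p_1$. Hence

$$\sum_{s=t}^{t+2r+\ell}\sum_j\mathbb E_tD_{s,j}\ge p_1.$$

Sum over such $t$, and use (6) for the times that are not tame. ∎

### C.3 The next support is chosen uniformly

Fix a set $I$ of $k-1$ coordinates, and let $\zeta_t$ be the restriction of $z_t$ to $I^c$. Let $c$ be a function on $\{\pm e_j:j\notin I\}$ whose values sum to zero. Put $\omega(he)=c(e)h$ for $h\ge0$.

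**Lemma 5.** *There is a constant $C_*$ such that every $H>0$ admits an $\ell$ with the following property for small $\eta$. If $t$ is tame, $\|\zeta_t\|\le2K$, and $|z_{t,j}|\ge\eta^{-1/4}$ for all $j\in I$, then*

$$\mathbb E_t\|\zeta_{t+\ell}\|\ge H,\qquad|\mathbb E_t\,\omega(\zeta_{t+\ell})|\le C_*.$$

*Proof.* Over any bounded number of steps the coordinates in $I$ are kept. Thus $\zeta_{s+1}=\mathcal H_1(\zeta_s+\widetilde W_{s,I^c})$.

*Growth.* Take $R'=2K$ and $Q_s=\sum_{j\notin I}\Psi(Y_{s,j})$. Then $\|\zeta_s\|-3K\le Q_s\le\|\zeta_s\|$, and (8) gives $\mathbb E_sQ_{s+1}\ge Q_s-C\eta^{1/6}$. Use Lemma 3 repeatedly to push $\zeta$ outward along its own coordinate. For large $\ell$, the process $Q$ then reaches $4H$ by time $t+\ell$ with probability at least $1/2$. Optional stopping gives $\mathbb E_tQ_{t+\ell}\ge2H-o(1)$.

*An event that erases the past.* Suppose a round starts at $t_0$, with $\zeta_{t_0}$ and all stored $Z$'s of norm at most $\delta$. Take signed basis vectors $e,e'$ on different coordinates outside $I$. These exist because $k<d$. Prescribe the kick $(a_0/4)e$, followed by the first step of the kick $a_0e'$. Let $\mathcal E$ be the event that this script is followed within $\delta$ for some pair $e,e'$.

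Define a reference chain $\zeta^\circ$ from time $t_0$. It starts at zero, with stored $Z$'s equal to zero and with $G\equiv0$. It uses the same schedule and the same new $Z$'s as $\zeta$. The law of $(\mathbf 1_{\mathcal E},\zeta^\circ)$ depends neither on the past nor on $\eta$.

Fix $\delta$ small. On $\mathcal E$, the estimate (7) for $\mathcal H_1$ puts both chains near $(a_0/4)e$ after the first kick. They are $1$-sparse, so both are exactly zero in the coordinate of $e'$. At the next step, both switch to that coordinate. All older stored calls have been replaced by then. The chains now differ by $O(\eta^{1/6})$ and receive the same $W_s$ from this step on.

We next check that the reference chain almost surely has no tie between nonzero entries. Given the schedule, entry $j$ before thresholding is one of finitely many linear combinations of the $j$-th entries of the $Z$'s. Condition also on the directions. The $\xi$'s have a joint density, so a tie between $j$ and $j'$ has positive probability only if two linear forms in the $\xi$'s agree up to sign. For each direction $u$, this requires $\beta u^{j}=\pm\beta'u^{j'}$, where $u^j,u^{j'}$ are its entries and $\beta,\beta'$ are fixed coefficients. Almost surely such an equality holds only when both sides vanish. Both forms are then zero.

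So $\mathcal H_1$ is almost surely continuous at every input of the reference chain. By bounded convergence, for $t_0+2r+1\le t+\ell$,

$$\mathbb E_{t_0}[\mathbf 1_{\mathcal E}\,\omega(\zeta_{t+\ell})]=\mathbb E[\mathbf 1_{\mathcal E}\,\omega(\zeta^\circ_{t+\ell})]+o(1)=o(1), \tag{9}$$

uniformly in the past. For the last equality, apply a signed permutation of $I^c$ to all new $Z$'s. This preserves their law and the event $\mathcal E$, and acts in the same way on $\zeta^\circ$. The average of $\omega$ over these permutations is zero.

*Waiting for that event.* Whenever $\|\zeta_s\|\le2K$ and no attempt is running, begin an *attempt*. It succeeds if $\zeta$ and the stored $Z$'s first come within $\delta$ of zero as in Lemma 3, and $\mathcal E$ then occurs. Attempts have bounded duration and succeed with conditional probability at least some $p_2>0$. Neither bound depends on $H$ or $\ell$. Let $t^*$ be the end of the first success.

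Summing (9) over the finitely many possible $t_0$ gives $\mathbb E_t[\omega(\zeta_{t+\ell});\,t^*\le t+\ell]=o(1)$.

Between attempts, the active coordinate $j$ and its sign do not change, and the increments of $|Y_{s,j}|$ have conditional mean $O(\eta^{1/6})$. This quantity is within $K$ of $\|\zeta_s\|$. Each attempt changes it by at most a constant, and the expected number of attempts up to $t^*$ is at most $1/p_2$. Therefore $\mathbb E_t\|\zeta_{t^*\wedge(t+\ell)}\|\le C+o(1)$, with $C$ independent of $\ell$. This bounds the contribution of $\{t^*>t+\ell\}$. ∎

### C.4 The limiting equation

Let $|I|=k-1$, and let $O$ be an open orthant of $\mathbb R^I$ (a point if $k=1$). The *book* $\{x\in\mathcal X:x_I\in O\}$ consists of the points $x_I+he$ with $h\ge0$. It has one *page* for each $e\in\{\pm e_j:j\notin I\}$. Books are relatively open and cover $\mathcal X\setminus\mathcal X_{k-2}$.

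Let $\mathcal D$ consist of the following functions on books, extended by zero. In both cases $\psi\in C_c^\infty(O\times\mathbb R)$.

- *Even type:* $\psi(x_I,h)$, with $\psi$ even in $h$.
- *Odd type:* $c(e)\psi(x_I,h)$, with $\psi$ odd in $h$ and $\sum_ec(e)=0$.

We also use $\Phi_\varepsilon(x)=\sum_j(x_j^2+\varepsilon^2)^{1/2}$. Derivatives are taken along the support, and we set $\mathcal L\varphi=0$ on $\mathcal X_{k-1}$.

**Lemma 6.** *For $\varphi\in\mathcal D$ or $\varphi=\Phi_\varepsilon$,*

$$\mathbb E\varphi(x_N)-\varphi(x_0)-\eta\sum_{t<N}\mathbb E\mathcal L\varphi(x_t)=o(\Lambda). \tag{10}$$

*Proof.* Put $y_t=x_t+\sqrt\eta\,(U_t)_{\operatorname{supp}x_t}$. Since $\varphi$ is Lipschitz, we may telescope $\varphi(y_t)$ in place of $\varphi(x_t)$. By (4) and (6), steps and bounded blocks that start at times that are not tame contribute $o(\Lambda)$. By Lemmas 2 and 4 and Cauchy–Schwarz, for every $R$,

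$$\eta\sum_{t<N}\mathbb E\big[B_t\mathbf 1\{z_t^{(k)}\le R\}\big]=o(\Lambda). \tag{11}$$

*Steps inside an orthant.* Define

$$A_t=\tfrac12M_t^\top\nabla^2\varphi(x_t)M_t-\langle\nabla\varphi(x_t),G_t\rangle,$$

with $A_t=0$ if $x_t\in\mathcal X_{k-1}$. Then $|A_t|\le CB_t$. If $t$ is tame and $z_t^{(k)}>2K$, the points $x_t,y_t,y_{t+1}$ lie in one orthant. On its support, $y_{t+1}-y_t=\sqrt\eta M_t-\eta G_t$. Taylor's formula gives

$$\mathbb E_t\varphi(y_{t+1})-\varphi(y_t)=\eta\,\mathbb E_tA_t+O(\eta^{3/2}B_t). \tag{12}$$

If moreover $z_t^{(k)}>(\ell+2)K$, Lemma 1(b,c) gives

$$\Big|\ell^{-1}\sum_{s=t}^{t+\ell-1}\mathbb E_tA_s-\mathcal L\varphi(x_t)\Big|\le(\epsilon_\ell+C_\ell\sqrt\eta)B_t,\qquad\epsilon_\ell\to0.$$

Sum over $t$, use (6) and (11), and let $\eta\to0$ and then $\ell\to\infty$. This yields

$$\eta\sum_{t<N}\mathbb E[A_t-\mathcal L\varphi(x_t)]=o(\Lambda). \tag{13}$$

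*Even type and $\Phi_\varepsilon$.* An even function extends to $\mathbb R^d$ as $\psi(x_I,0)+\sum_{j\notin I}[\psi(x_I,x_j)-\psi(x_I,0)]$. This extension and $\Phi_\varepsilon$ both satisfy $|\partial_j\varphi(x)|\le C|x_j|$.

Consider a tame step with $z_t^{(k)}\le2K$. Coordinates of $y_t$ with $|z_{t,j}|>2K$ still move by $\sqrt\eta M_{t,j}-\eta G_{t,j}$. For the others, both the displacement and $\partial_j\varphi(y_t)$ are $O(\sqrt\eta)$. The conditional mean increment is therefore $O(\eta B_t)$. Now (11)–(13) give (10).

*Odd type.* Every odd $\psi$ is a difference of two odd functions with $\partial_h\psi(\cdot,0)\ge0$, so assume this inequality. Fix $0<\varepsilon\le1$ and work with $\varphi=(c(e)+\varepsilon)\psi$, for which (12) and (13) also hold.

Split time as follows. If $z_t^{(k)}\le2K$, take a block of $\ell$ steps. Otherwise take a single step.

Consider a block that starts at a tame time. If $|z_{t,j}|<\eta^{-1/4}$ for some $j\in I$, then $\varphi(y_s)=0$ throughout it. Otherwise Lemma 5 applies. Expanding $\psi$ at $(x_{t,I},0)$ gives

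$$\mathbb E_t\varphi(y_{t+\ell})-\varphi(y_t)\ge\sqrt\eta\;\partial_h\psi(x_{t,I},0)\,(\varepsilon H-C_*-C)-C_\ell\eta,$$

where $C$ does not depend on $H$ or $\ell$. Choose $H$ so that the bracket is nonnegative, and then take $\ell$ from Lemma 5. Each such block contributes at least $-C_\ell\eta$.

By (11), these losses and the terms $\eta A_s$ inside blocks total $o(\Lambda)$. So (12) and (13) show that the left side of (10) is at least $-o(\Lambda)$. Replacing $c+\varepsilon$ by $c$ changes it by at most $C\varepsilon\Lambda$. Let $\varepsilon\to0$, and apply the result to both $c$ and $-c$. ∎

We have $\mathcal L\Phi_\varepsilon(x)\ge\frac T{3\varepsilon}\mathbf 1\{0<x^{(k)}\le\varepsilon\}-C(1+\|x\|)$. Lemmas 2, 4 and 6 therefore give, for fixed $\varepsilon\le1$,

$$\eta\sum_{t<N}\mathbb P(x_t^{(k)}\le\varepsilon)\le C\varepsilon\Lambda+o(\Lambda). \tag{14}$$

**Lemma 7.** *Let $\lambda\ge0$, and let $\rho_0$ be a bounded probability density with respect to $\pi$. Let $\nu$ be a probability measure on $\mathcal X$ with $\nu(\mathcal X_{k-1})=0$ and*

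$$\int(\lambda\varphi-\mathcal L\varphi)\,d\nu=\lambda\int\varphi\rho_0\,d\pi\qquad(\varphi\in\mathcal D).$$

*If $\lambda=0$, then $\nu=\pi$. If $\lambda>0$, then $\nu$ is determined by $(\lambda,\rho_0)$ and has a bounded density with respect to $\pi$.*

*Proof. Regularity.* We use two standard interior estimates for a distribution whose Laplacian is $\operatorname{div}J+g$. If $J$ and $g$ are locally finite measures, it belongs to $L^p_{\rm loc}$ for some $p>1$. If $J,g\in L^p_{\rm loc}$ with $1<p<\infty$, it belongs to $W^{1,p}_{\rm loc}$. The bootstrap below follows Bogachev et al. (2001).

In a book, let $\nu_e$ be the restriction of $\nu$ to page $e$. Extend $\sum_e\nu_e$ evenly to a measure $\bar\nu$ on $O\times\mathbb R$. The even test functions show that its Laplacian has the above form. Locally, $|J|$ and $|g|$ are dominated by a multiple of $\bar\nu$ plus Lebesgue measure. The two estimates and Sobolev embedding give $\bar\nu\in W^{1,p}_{\rm loc}$ for every finite $p$. In particular, every $\nu_e$ has a density that is locally bounded up to $h=0$.

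The odd test functions now give an equation of the same form, with locally bounded $J$ and $g$, for the odd extension of $\nu_e-\nu_{e'}$. That extension lies in every $W^{1,p}_{\rm loc}$. It is thus continuous and vanishes at $h=0$. So $\rho=d\nu/d\pi$ is locally bounded and locally $H^1$ on each page up to $h=0$, with a common trace there.

Let $\mathbb H$ be the Hilbert space of functions that are locally $H^1$ on each closed orthant, have equal traces on common $(k-1)$-faces, and satisfy $\int(\varphi^2+\|\nabla\varphi\|^2)d\pi<\infty$. Integration by parts gives

$$\int\big[\lambda\rho\varphi+T\langle\nabla\rho,\nabla\varphi\rangle\big]d\pi=\lambda\int\rho_0\varphi\,d\pi \tag{15}$$

for $\varphi\in\mathcal D$. The boundary terms vanish by evenness or because $\sum_ec(e)=0$.

A function in $\mathbb H$ with compact support in a book is its average over the pages plus a remainder. The remainder has zero trace and sums to zero over the pages. Reflect the average evenly and the remainder oddly, and mollify. With a partition of unity, this extends (15) to all $\varphi\in\mathbb H$ with compact support off $\mathcal X_{k-2}$.

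*Cutoffs.* There is a sequence of Lipschitz functions $0\le\chi\le1$, compactly supported off $\mathcal X_{k-2}$, with $\chi\to1$ almost everywhere and $\int\|\nabla\chi\|^2d\pi\to0$. To build it, multiply $\min\{1,(R-\|x\|)_+\}$ by a function that rises from $0$ to $1$, linearly in $\log\operatorname{dist}(x,\mathcal X_{k-2})$, between distances $\gamma^2$ and $\gamma$. Since $\mathcal X_{k-2}$ has codimension two, the second factor has energy $O_R(1/\log(1/\gamma))$ on $\{\|x\|\le R\}$. Let $\gamma\to0$ and then $R\to\infty$. For $k=1$, omit the second factor.

*The case $\lambda=0$.* Take $\varphi=\chi^2/(1+\rho)$ in (15). Cauchy–Schwarz gives

$$\int\chi^2\frac{\|\nabla\rho\|^2}{(1+\rho)^2}\,d\pi\le4\int\|\nabla\chi\|^2d\pi\to0.$$

So $\rho$ is constant on each orthant. Any two orthants are connected through $(k-1)$-faces, where the traces agree. Hence $\rho=1$.

*The case $\lambda>0$.* By Lax–Milgram, a unique $\rho^*\in\mathbb H$ satisfies (15) for all $\varphi\in\mathbb H$. Testing with $1$ and with $(\rho^*-\sup\rho_0)_+$ gives $\int\rho^*d\pi=1$ and $\rho^*\le\sup\rho_0$. Thus $v=(\rho^*-\rho)_+$ is bounded. Subtract the two equations and test with $\chi^2v$:

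$$\lambda\int\chi^2v^2d\pi\le T\int v^2\|\nabla\chi\|^2d\pi\to0.$$

So $\rho\ge\rho^*$. Both have integral one, so they are equal. ∎

### C.5 Trajectories

Call a continuous process $X$ in $\mathcal X$ a *solution* if it spends zero time in $\mathcal X_{k-1}$ and $\varphi(X(s))-\int_0^s\mathcal L\varphi(X)$ is a martingale for every $\varphi\in\mathcal D$. We show that the rescaled iterates converge to a solution, and that a bounded initial density determines its law. This defines $X^T$ and proves Definition 1(a).

*Tightness.* Put $\Xi_t=\sqrt\eta\sum_{s<t}\widetilde W_s$. Up to $O(\sqrt\eta)$, this is a martingale with increments $O(\sqrt\eta)$ plus the drift $-\eta\sum_{s<t}G_s$. Fourth moments control the martingale. Lemma 2 and Cauchy–Schwarz control the drift. Hence $\Xi_{\lfloor s/\eta\rfloor}$ is tight, with continuous limits.

Let $\epsilon$ be its largest increment on a fixed time horizon. A coordinate of $x_t$ moves with $\Xi_t$ whenever its modulus exceeds $2\epsilon$. Its oscillation on any interval is therefore at most twice that of $\Xi$, plus $5\epsilon$. So the iterates are also tight, with continuous limits.

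*Identification.* By (14), every limit spends zero time in $\mathcal X_{k-1}$. For $\varphi\in\mathcal D$, the function $\mathcal L\varphi$ is bounded, and it is continuous off that set. Apply Lemma 6 conditionally from the first round start after $s/\eta$, where $B$ is tight by Lemma 2. Passing to the limit gives the martingale property.

*Uniqueness.* Let a solution have initial density $\rho_0$. Its law at an independent exponential time of rate $\lambda$ satisfies the equation in Lemma 7. That law is thus determined and has a bounded density. Reweight by a bounded nonnegative function of the past and shift by the exponential time. After normalization, the result is again a solution with bounded initial density.

By induction, the joint law at successive independent exponential times is determined, for all choices of rates. Uniqueness of Laplace transforms and continuity of paths then determine the finite-dimensional distributions. ∎

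### C.6 The long-run law

Let $\eta\to0$ and $N\eta\to\infty$, with any initial states satisfying $B_0\le\bar B$. The measures $N^{-1}\sum_{t<N}\operatorname{Law}(x_t)$ are tight by Lemma 2. By (14), any limit $\nu$ gives no mass to $\mathcal X_{k-1}$. Dividing (10) by $N\eta$ gives $\int\mathcal L\varphi\,d\nu=0$ on $\mathcal D$. So $\nu=\pi$ by Lemma 7.

Now fix a bounded continuous $\varphi$, a level $\bar B$ and $\varepsilon>0$. By the preceding paragraph, there is $s_0$ with the following property for small $\eta$. From any round start with $B\le\bar B$, the average of $\varphi$ over the next $N_0=r\lceil s_0/(r\eta)\rceil$ steps has conditional mean within $\varepsilon$ of $\int\varphi\,d\pi$.

Cut the run from $x_0$ into blocks of length $N_0$, and average over the offsets that are multiples of $r$. By Lemma 2, for some offset the expected fraction of blocks starting with $B>\bar B$ is at most $C/\bar B^2$. Here $C$ depends on $x_0$ but not on $\bar B$. The block averages minus their conditional means are bounded martingale differences, and their number tends to infinity. Their average therefore tends to zero in $L^2$. Letting $\varepsilon\to0$ and $\bar B\to\infty$ proves Definition 1(b). ∎

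## D PROOFS OF THE COROLLARIES AND THE EXAMPLE

### D.1 Proof of Corollary 1

For $|S|=k$, let $x_S$ minimize $\mathcal F$ on $\mathbb R^S$, with value $\mathcal F_S$. Under $\pi_T$ conditioned on support $S$, integration by parts gives $\mathbb E\langle\nabla\mathcal F(x),x-x_S\rangle=kT$. By Assumption 3,

$$\mathcal F(x)-\mathcal F_S\le\langle\nabla\mathcal F(x),x-x_S\rangle\le L_s\|x-x_S\|^2\le2\kappa(\mathcal F(x)-\mathcal F_S).$$

So the conditional mean of $\mathcal F-\mathcal F_S$ lies between $kT/(2\kappa)$ and $kT$. This proves the lower bound.

Comparing Gaussian integrals on $S$ and on an optimal support gives $\pi_T(S)\le\kappa^{k/2}e^{-(\mathcal F_S-\mathcal F^*)/T}$. The entropy of the support is at most $k\log(ed/k)$. Hence

$$\sum_S\pi_T(S)(\mathcal F_S-\mathcal F^*)\le kT\Big(\log\frac{ed}k+\frac12\log\kappa\Big),$$

which proves the upper bound. ∎

### D.2 Proof of Corollary 2

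Assumption 3 at $x^*$ gives

$$\Big(\frac{2\pi T}{L_s}\Big)^{k/2}e^{-L_s\|x^*_{S^c}\|^2/(2T)}\le\int_{\mathbb R^S}e^{-(\mathcal F-\mathcal F^*)/T}dx\le\Big(\frac{2\pi T}{m_s}\Big)^{k/2}e^{-m_s\|x^*_{S^c}\|^2/(2T)}.$$

For the lower bound, count the $d-k$ supports that replace a fixed smallest entry of $x^*$. For the upper bound, at most $(kd)^h/h!$ supports miss $h$ entries of $S^*$, and each has $\|x^*_{S^c}\|^2\ge hb^2$. Sum over $h\ge1$.

Substituting $T=(\Delta/\Delta_c)^2\,m_sb^2/(2\log d)$ gives both limits. Definition 1(b) applies to the indicator of a support, because its discontinuities lie in the $\pi_T$-null set $\mathcal X_{k-1}$. ∎

### D.3 Proof of Corollary 3

Differentiation gives $\mathcal R'(T)=\operatorname{Var}_{\pi_T}(\mathcal F)/T^2>0$. The bound on the ratio follows from the two sides of Corollary 1. ∎

### D.4 Proof of Proposition 2

Let $h$ count the entries of $S^*$ missing from the support. At $T=b^2/(2\beta'\log d)$, its law is proportional to

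$$\binom kh\binom{d-k}h d^{-\beta'h}\asymp d^{(1-\beta')h},$$

and $\mathcal R(T)=kT/2+b^2\,\mathbb Eh/2$.

For $\beta'=\beta>1$, we have $\mathbb Eh=O(d^{1-\beta})$, so $\mathcal R(T_0)\sim kb^2/(4\beta\log d)$. For $\beta'=\beta/\theta<1$, we have $\mathbb P(h=k)\to1$, so $\mathcal R(\theta T_0)\to kb^2/2$. Taking the ratio completes the proof. ∎
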